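# Variational Bayesian LDA with a Fixed Vocabulary: Topic Pruning Breaks Down Beyond log N Documents

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian (VB) learning of latent Dirichlet allocation (LDA) is expected to switch off redundant topics when the document-topic hyperparameter satisfies $\alpha<1/2$. We ask how many documents this effect can withstand. We analyze the global VB solution for $M$ documents of length $N$, in the limit $N,M\to\infty$ with $M/\log N\to\rho$. The vocabulary size $L$ and the number $H$ of model topics are fixed. The $K\ge2$ true topics are generic and positive, and the true topic proportions have a positive density of finite entropy, such as any Dirichlet density.

For $\alpha<1/2$, we prove that the number of surviving topics is of order $\min(H,\rho)$ when $1\le\rho<\infty$, and that all $H$ topics survive when $\rho=\infty$. For small $\rho$, exactly $K$ topics survive, provided that $L\ge K^2$ or the topic-word hyperparameter satisfies $\eta\ge\alpha$. For $K\ge3$, $\eta\ge\alpha$ and large $H$, we also identify the growth constant as a logarithmic average over $\rho$. In particular, the sparse phase previously predicted for $M\propto N$ does not occur for these corpora.

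## 1 Introduction

A useful property of VB learning is that it can remove the unnecessary components of an overfitted model. For finite mixtures this is well understood. Watanabe and Watanabe [2] found a phase transition of the VB free energy in the Dirichlet hyperparameter. Wang and Yang [3] proved that redundant components are emptied below the threshold, and Pham, Le and Ho [4] obtained limit laws in each phase.

For LDA [5], the corresponding analysis is due to Nakajima, Sato, Sugiyama, Watanabe and Kobayashi [1]. They derived the leading term of the free energy and examined how it changes when a topic is split in two. For a fixed vocabulary and $M\propto N$, their Corollary 1 states that the solution is sparse if $\alpha<1/2$ and dense if $\alpha>1/2$.

Later theory has addressed other questions. It includes risk bounds for VB [6], the accuracy of the mean-field posterior when the topics are given [7], and the learning coefficient of exact Bayesian LDA [8]. Ghorbani, Javadi and Montanari [9] showed that mean-field inference can report spurious structure in a high-dimensional regime with a weak signal. Bias of variational topic estimates was observed earlier by Minka and Lafferty [10]. To our knowledge, the dependence of the number of surviving topics on the number of documents has not been determined.

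Our starting point is a degeneracy in the leading term found in [1]. For many documents, that term charges for the number of topics in each document, and not for the number in the corpus. Suppose that there are two true topics, so that the documents lie on a segment. If a third topic is placed inside the segment, every document is still a mixture of two topics. The leading term is unchanged, and the next terms decide the outcome.

We show that the extra topic costs a multiple of $\log N$ and gains a multiple of $M$. The total gain from $k$ topics is governed by a geometric problem, whose value we determine up to an additive constant. Balancing cost and gain gives a number of topics proportional to $M/\log N$, until all $H$ topics are in use.

## 2 Formulation

### 2.1 Latent Dirichlet Allocation

We observe $M$ documents, each with $N$ words from a vocabulary of size $L$. Let $V_m\in\mathbb R^L$ be the empirical word distribution of document $m$. The model has $H$ topics, which form the columns of an $L\times H$ stochastic matrix $B$. The words of document $m$ are drawn independently from $B\Theta_m$. The proportions $\Theta_m$ and the topics have independent symmetric Dirichlet priors with parameters $\alpha$ and $\eta$, respectively.

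### 2.2 Variational Bayesian Learning

The mean-field posterior has factors $\mathrm{Dir}(\gamma_m)$ for the documents and $\mathrm{Dir}(\beta_h)$ for the topics. These parameters are written $\check\Theta$ and $\check B$ in [1]. With $\Psi$ the digamma function, put

$$n_h=\sum_l\beta_{lh},\qquad \widetilde B_{lh}=e^{\Psi(\beta_{lh})-\Psi(n_h)},\qquad R_h=\mathrm{KL}(\mathrm{Dir}(\beta_h)\,\|\,\mathrm{Dir}(\eta)).$$

After the word assignments are optimized, the free energy is

$$F=\sum_m\mathrm{KL}(\mathrm{Dir}(\gamma_m)\|\mathrm{Dir}(\alpha))+\sum_hR_h-N\sum_{m,l}V_{lm}\log\sum_h\widetilde B_{lh}\,e^{\Psi(\gamma_{mh})-\Psi(\sum_{h'}\gamma_{mh'})}.\tag{1}$$

A *VB solution* is any global minimizer of $F$. By stationarity [1, Eqs.(23)–(24)], it satisfies

$$\gamma_{mh}\ge\alpha,\qquad\beta_{lh}\ge\eta,\qquad\sum_h\gamma_{mh}=N+H\alpha,\qquad n_h=L\eta+\sum_m(\gamma_{mh}-\alpha).\tag{2}$$

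The posterior means are $\widehat\Theta_{mh}=\gamma_{mh}/(N+H\alpha)$ and $\widehat B_{lh}=\beta_{lh}/n_h$. The *share* of topic $h$ is $s_h=M^{-1}\sum_m\widehat\Theta_{mh}$.

### 2.3 Assumptions

Throughout, $0<\alpha<1/2$, $\eta>0$ and $2\le K\le\min(L,H)$ are fixed, and

$$N\to\infty,\qquad M=M(N)\to\infty,\qquad M/\log N\to\rho\in[0,\infty].$$

We allow $H>L$. We write $\kappa=\frac12-\alpha$ and $d=K-1$. Document $m$ is generated from $p_m=B^*\Theta^*_m$, under the following assumptions.

**(A1)** The $L\times K$ stochastic matrix $B^*$ has positive entries. After a row of ones is appended, all its $K\times K$ minors are non-zero.

**(A2)** The $p_m$ are i.i.d. on the convex hull $\mathcal T$ of the true topics. Their density $f$ is positive almost everywhere on $\mathcal T$, and $\mathbb E\log^+f(p_m)<\infty$.

Assumption (A1) holds for almost every $B^*$, and (A2) holds whenever $\Theta_m^*$ is Dirichlet distributed. Corpora generated by LDA itself are therefore covered.

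We count the topics whose share does not vanish. For real $k$, we use the following notation.

- $\widehat H\ge k$ means that, for some $\delta>0$, with probability tending to one every VB solution has at least $k$ shares exceeding $\delta$.
- $\widehat H\le k$ means that, for each $\delta>0$, with probability tending to one every VB solution has at most $k$ shares exceeding $\delta$.

## 3 Theoretical Analysis

We first separate the free energy into document terms and topic terms. We then introduce the limiting problem and derive the number of surviving topics. All proofs are in the appendices.

### 3.1 Decomposition of the Free Energy

Define

$$\varphi(x)=(x-\alpha)\Psi(x)-\log\Gamma(x)-e^{\Psi(x)}+\tfrac12\log2\pi .$$

This function behaves like $\kappa\log x$ for large $x$, so it attains its minimum $\varphi_*$ over $[\alpha,\infty)$ at some point $\gamma_*$. Let $\theta_m$ be the probability vector proportional to $(e^{\Psi(\gamma_{mh})})_h$, and put

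$$g_m=N\,\mathrm{KL}(V_m\|\widetilde B\theta_m)+\sum_h\varphi(\gamma_{mh})-\kappa K\log N-(H-K)\varphi_*,\tag{3}$$

$$F_0=-N\sum_{m,l}V_{lm}\log V_{lm}+M\Big\{\big(H\alpha-\tfrac12+\kappa K\big)\log N+(H-K)\varphi_*+\log\frac{\Gamma(\alpha)^H}{\Gamma(H\alpha)}-\frac{H-1}2\log2\pi\Big\}.$$

Here $\mathrm{KL}(V\|x)=\sum_lV_l\log(V_l/x_l)$, also when $x$ is not normalized.

**Lemma 1** *We have $\varphi(x)=\kappa\log x+O(1/x)$ on $[\alpha,\infty)$. Uniformly over $\gamma_{mh}\ge\alpha$ with $\sum_h\gamma_{mh}=N+H\alpha$, and over $\beta_{lh}\ge\min(\eta,1)$,*

$$F-F_0=\sum_mg_m+\sum_hR_h+O(M/N),\tag{4}$$

$$R_h=\sum_{l\ne l_h}\Big(\frac12\log\beta_{lh}+\eta\log\frac{n_h}{\beta_{lh}}\Big)+O(1),\tag{5}$$

*where $l_h$ indexes a largest entry of $\beta_h$. Moreover, $\theta_{mh}\asymp\gamma_{mh}/N$ and $\theta_{mh}=\widehat\Theta_{mh}+O(1/N)$.*

### 3.2 The Limiting Geometric Problem

Let $\mathcal A$ be the $d$-dimensional affine hull of $\mathcal T$, and let $\mathcal P$ be the set of probability vectors in $\mathcal A$. Interiors and volumes are taken in $\mathcal A$. By positivity, $\mathcal T$ lies in the interior of $\mathcal P$. Let $\mathcal V$ be the direction space of $\mathcal A$, and let $\mathcal N$ be its orthogonal complement among the vectors with zero sum.

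The pair $(p_m,\xi_m)$, where $\xi_m=\sqrt N(V_m-p_m)$, converges in distribution to the law $\nu$ given by

$$p\sim f,\qquad \xi\mid p\sim\mathrm{Normal}(0,\mathrm{diag}(p)-pp^\top).$$

We use the seminorm $\|x\|_p^2=\min_{v\in\mathcal V}\sum_l(x_l-v_l)^2/p_l$.

A *configuration* of size $k$ is a list $\mathcal C=(b_h,y_h)_{h\le k}$ of elements of $\mathcal P\times\mathcal N$. It represents the topics $b_h+y_h/\sqrt N$. A set $J$ of $K$ indices is *admissible* for $p$ if $(b_h)_{h\in J}$ is affinely independent and the barycentric coordinates $\theta^J_h(p)$ are all positive. Define

$$\ell_{\mathcal C}(p,\xi)=\min_{J\text{ admissible}}\Big\{\kappa\sum_{h\in J}\log\theta_h^J(p)+\frac12\Big\|\xi-\sum_{h\in J}\theta_h^J(p)\,y_h\Big\|_p^2\Big\},\tag{6}$$

with $\min\emptyset=\infty$. Let $\Lambda(\mathcal C)=\mathbb E_\nu\ell_{\mathcal C}$, and let $\Lambda_k$ be its infimum over configurations of size $k\ge K$.

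The first term of Eq.(6) rewards a document for lying near the boundary of the simplex that it uses. More topics offer more boundaries. The next lemma measures this effect in terms of

$$D(k)=k^d(1+\log k)^{d-1}.$$

**Lemma 2** *Uniformly in $k\ge K$,*

$$\Lambda_k=-\kappa\log D(k)+O(1).\tag{7}$$

*If $\Lambda(\mathcal C)<\infty$, then adding one suitable point to $\mathcal C$ strictly decreases $\Lambda$.*

### 3.3 Asymptotic Form of the Free Energy

The cost of a topic, in units of $\log N$, is described by

$$\lambda=\frac{L-K}2+d\alpha,\qquad\underline\lambda=\frac{L-K}2+d\min(\alpha,\eta),\qquad\overline\lambda=\begin{cases}\lambda&(K\ge3),\\ (L-1)/2&(K=2).\end{cases}$$

Note that $\lambda=(L-1)/2-\kappa d$. The first term is the usual penalty for $L-1$ parameters. The second arises because the $d$ coordinates of a topic within $\mathcal A$ can be tuned so that $d$ documents each need one topic fewer.

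Appendix C constructs events $\Omega_N$ whose probability tends to one. A *typical sequence* consists of one corpus from $\Omega_N$, with a VB solution, for each $N$ in an infinite set. From now on $F$ denotes the minimum free energy, and $r_N$ denotes any quantity of order $o(M+\log N)$.

**Lemma 3** *Along every typical sequence,*

$$F-F_0\le M\Lambda_H+r_N\qquad\text{if }\rho=\infty,\tag{8}$$

$$F-F_0\le M(L-1)/2+K\lambda\log N+r_N,\tag{9}$$

$$F-F_0\le M\Lambda_j+\big(\overline\lambda j+K(L-1)\big)\log N+r_N\qquad\text{for }K\le j\le H-2K.\tag{10}$$

**Lemma 4** *Every typical sequence has a subsequence along which the shares converge, the number $k$ of positive limits is at least $K$, and*

$$F-F_0\ge M\Lambda_k+\underline\lambda k\log N-r_N.\tag{11}$$

*If $\rho>0$, the corresponding $k$ topics have a limiting configuration $\mathcal C$ with $\Lambda(\mathcal C)<\infty$, and Eq.(11) holds with $\Lambda(\mathcal C)$ in place of $\Lambda_k$. For every $\rho$ and every $\delta>0$, the fraction of documents with more than $K$ entries $\widehat\Theta_{mh}>\delta$ tends to zero along the subsequence.*

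These two lemmas give the following theorem.

**Theorem 1** *Under the assumptions of Section 2.3, if $\rho=\infty$ then*

$$F=F_0+M\Lambda_H+o_p(M).$$

*If $\rho<\infty$ and $H\ge3K$, then*

$$\min_{K\le k\le H}(\rho\Lambda_k+\underline\lambda k)-o_p(1)\le\frac{F-F_0}{\log N}\le\min_{K\le k\le H-2K}(\rho\Lambda_k+\overline\lambda k)+K(L-1)+o_p(1).$$

### 3.4 Number of Surviving Topics

Our main result is the following.

**Theorem 2** *Under the assumptions of Section 2.3, there are positive constants $\rho_0,c,C$, depending only on $B^*,f,\alpha,\eta$, with the following properties.*

1. *If $\rho<\rho_0$, and if $\eta\ge\alpha$ or $L\ge K^2$, then $\widehat H=K$.*
2. *If $1\le\rho<\infty$, then $c\min(H,\rho)\le\widehat H\le C\min(H,\rho)$.*
3. *If $\rho=\infty$, then $\widehat H=H$.*

*For every $\rho$ and every $\delta>0$, the fraction of documents that give weight above $\delta$ to more than $K$ topics tends to zero in probability.*

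The third case includes the many-document limit of [1].

**Corollary 1** *Under the same assumptions, if $M\propto N$, then every VB solution keeps all $H$ topics with shares bounded away from zero, with probability tending to one.*

When $\underline\lambda=\overline\lambda$, the growth constant can be identified in an averaged sense.

**Theorem 3** *Assume in addition that $K\ge3$ and $\eta\ge\alpha$. There are a constant $C'$ and functions $k_\pm(\rho)$, all independent of $H$, such that $k_-(\rho)\le\widehat H\le k_+(\rho)$ whenever $1\le\rho\le H/C'$. For both signs,*

$$\lim_{R\to\infty}\frac1{\log R}\int_1^R\frac{k_\pm(\rho)}\rho\,\frac{\mathrm d\rho}\rho=\frac{(1-2\alpha)(K-1)}{L-K+2\alpha(K-1)}.$$

### 3.5 Discussion

The coefficient of $M\log N$ in $F_0$ agrees with the leading term of [1] when each document uses $K$ topics. The sparsity argument of [1] then considers splitting a topic in a way that increases the number of document-topic pairs. The solutions found here add topics without increasing that number to leading order. This is why Corollary 1 differs from the conclusion of [1]: a value $\alpha<1/2$ makes the documents sparse, but not a large corpus.

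The additional topics are not all copies of the true ones. In the second case of Theorem 2, every limiting configuration contains at least $c\min(H,\rho)$ distinct word distributions (Appendix F).

Our results concern global minimizers, and say nothing about which local minimum an algorithm reaches. The constants depend on $L$, so no claim is made for a growing vocabulary. We do not know whether $k_\pm(\rho)/\rho$ converges without averaging.

## 4 Conclusion

For a fixed vocabulary and $\alpha<1/2$, under the assumptions of Section 2.3, topic pruning in VB learning of LDA is controlled by $M/\log N$. Once this ratio is large, the number of surviving topics reflects the size of the corpus and the topic budget, and it does not estimate the true number of topics.

## A Proof of Lemma 1

In the appendices, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive constants that may change from line to line. In Appendices B, F and G they do not depend on $H$ or $\rho$.

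We use Stirling's formula and $\Psi(x)=\log x-1/(2x)+O(x^{-2})$. The latter gives $e^{\Psi(x)}=x-\frac12+O(1/x)$, whose role in VB learning of LDA was pointed out in [11]. Substitution gives the expansion of $\varphi$.

The standard bounds $\log x-1/x\le\Psi(x)\le\log x$ imply

$$x-1\le xe^{-1/x}\le e^{\Psi(x)}\le x.\tag{12}$$

Hence $U=\sum_he^{\Psi(\gamma_{mh})}=N+O(1)$, and the statements on $\theta_m$ follow.

In the contribution of document $m$ to Eq.(1), the two terms $N\Psi(N+H\alpha)$ cancel. What remains is

$$-N\sum_lV_{lm}\log(\widetilde B\theta_m)_l+\log\Gamma(N+H\alpha)-N\log U+\sum_h\big\{(\gamma_{mh}-\alpha)\Psi(\gamma_{mh})-\log\Gamma(\gamma_{mh})\big\}+\log\frac{\Gamma(\alpha)^H}{\Gamma(H\alpha)}.$$

Since $N\log U=N\log N+U-N+O(1/N)$, we have

$$\log\Gamma(N+H\alpha)-N\log U=(H\alpha-\tfrac12)\log N-U+\tfrac12\log2\pi+O(1/N),$$

which proves Eq.(4).

For fixed $a$ and $x$ bounded away from zero, $(x-a)\Psi(x)-\log\Gamma(x)=x+(\frac12-a)\log x+O(1)$. As in [1, Appendix B], it follows that

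$$R_h=(L\eta-\tfrac12)\log n_h+(\tfrac12-\eta)\sum_l\log\beta_{lh}+O(1).$$

Using $\beta_{l_hh}\asymp n_h$ gives Eq.(5). $\square$

## B Proof of Lemma 2

### B.1 A Volume Bound

Let $\mathcal A_0=\{x\in\mathcal A:|x|\le4\}$. For $a\in\mathcal A_0^k$ and $p\in\mathcal T$, let $\omega_a(p)$ be the infimum of $t_1\cdots t_d$ over those $1\ge t_1\ge\dots\ge t_d>0$ for which

$$\Big|p-a_{h_0}-\sum_{i=1}^{d-1}u_i(a_{h_i}-a_{h_0})\Big|\le8t_d\tag{13}$$

holds for some indices $h_0,\dots,h_{d-1}$ and some $u_i\in[0,t_i]$. The choice $t_1=\dots=t_d=1$ is always feasible. We claim that

$$\mathrm{vol}\{p\in\mathcal T:\omega_a(p)<\varepsilon\}\le Ck^d\varepsilon\log^{d-1}(2/\varepsilon)\qquad(0<\varepsilon\le1).\tag{14}$$

Take a feasible $t$ with product below $\varepsilon$. Raising all $t_i$ to a common power in $[0,1]$ makes the product equal to $\varepsilon$, so that each $t_i\ge\varepsilon$. Now round each $t_i$ up to a power of $1/2$. Both operations preserve feasibility. The product then lies in $[\varepsilon,2^d\varepsilon]$, and there are $O(\log^{d-1}(2/\varepsilon))$ possible vectors $t$.

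For each such $t$ and each of the $k^d$ index choices, Eq.(13) confines $p$ to a Minkowski sum of segments. There are $d-1$ segments of lengths at most $8t_1,\dots,8t_{d-1}$, and $d$ segments of length $16t_d$. The volume of such a set is the sum of the absolute determinants of all $d$-subsets of the segments, which is at most $Ct_1\cdots t_d$. This proves Eq.(14).

### B.2 Lower Bound

Let $J$ be admissible for $p$, with ordered coordinates $\theta_{(0)}\ge\dots\ge\theta_{(d)}$. Then $t_i=u_i=\theta_{(i)}$ is feasible in Eq.(13) for $a=b$, and $\theta_{(0)}\ge1/K$. Therefore $\ell_{\mathcal C}\ge\kappa\log(\omega_b/K)$.

By Eq.(14), the set where $D(k)\omega_b<e^{-x}$ has volume at most $Ce^{-x}(1+x)^{d-1}$ for $x\ge0$. Hence $Z=(D(k)\omega_b)^{-1/2}$ satisfies $\int_{\mathcal T}Z\le C$. Since $\log^+Z\le\log^+f+Z/f$, assumption (A2) gives $\mathbb E\log^+Z\le C$. Thus the negative part of $\ell_{\mathcal C}$ is integrable, and

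$$\Lambda(\mathcal C)\ge-\kappa\log D(k)-C.\tag{15}$$

The same proof allows $k$ in Eq.(15) to be the number of distinct $b_h$.

### B.3 Upper Bound

Take the $K$ true topics and $d$ groups of $n$ independent uniform points of $\mathcal P$, with all $y_h=0$. Let $n$ be large, and fix $p$ in the interior of $\mathcal T$. Let $\psi(p)\le1$ be the smallest value of $\prod_{h\in J}\theta_h^J(p)$ over admissible $J$.

Let $a_d$ be a true topic farthest from $p$. For points $a_0,\dots,a_{d-1}$, one from each group, and $0<\varepsilon\le n^{-3/4}$, let $E$ be the event that

$$|\det(a_1-p,\dots,a_d-p)|\ge c_1,\qquad a_0-p=-\sum_{i=1}^dt_i(a_i-p),$$

where

$$t_1,\dots,t_{d-1}\in[n^{-1/(2d)},c_1],\qquad0<t_d\le\varepsilon/(t_1\cdots t_{d-1}).$$

These conditions imply $t_d\le n^{-1/4}\le c_1$. We choose $c_1$ small, independently of $p$, so that the determinant condition has probability at least $1/2$ and every such $a_0$ lies in $\mathcal P$. On $E$, the points $a_0,\dots,a_d$ are admissible and $\psi(p)\le\varepsilon$. Integrating over $t$ gives

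$$\mathbb P(E)\ge c\,\varepsilon\log^{d-1}n.$$

Put $t_0=1$, and condition on all points except one $a_j$ with $j<d$. On $E$, the vector $a_j-p$ lies within $Ct_d/t_j\le C\varepsilon\sqrt n$ of the span of the $d-1$ vectors $a_i-p$ with $i<d$ and $i\ne j$. The conditional probability of $E$, given any proper subset of the $d$ random points, is therefore at most $C\varepsilon\sqrt n\le C\sqrt n\,\mathbb P(E)$.

Let $X$ count the tuples for which $E$ occurs. Then $\mathbb EX\ge c\,\varepsilon D(n)$. Only $O(n^{2d-1})$ pairs of tuples overlap, so

$$\mathrm{Var}\,X\le\mathbb EX+Cn^{-1/2}(\mathbb EX)^2.$$

Chebyshev's inequality gives

$$\mathbb P\big(D(n)\psi(p)>e^x\big)\le Ce^{-x}+Cn^{-1/4}\qquad(x\ge0).$$

Here the range $e^x/D(n)>n^{-3/4}$ is covered by monotonicity and $D(n)\ge n$. The probability vanishes for $x>\log D(n)$, so $\mathbb E\log^+(D(n)\psi(p))\le C$ uniformly in $p$.

Since $\mathbb E_\nu\|\xi\|_p^2\le L-1$, averaging over $p$ shows that $\Lambda_{K+dn}\le-\kappa\log D(n)+C$. The sequence $\Lambda_k$ is non-increasing and $\Lambda_K\le(L-1)/2$, so Eq.(7) follows.

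### B.4 Strict Improvement

Suppose that $\Lambda(\mathcal C)<\infty$. Almost every interior point $p_0$ of $\mathcal T$ has an admissible set and lies in no affine hull of $d$ of the $b_h$. Fix such a point. For $p$ near $p_0$, all admissible barycentric coordinates are bounded away from zero, so $\ell_{\mathcal C}$ is bounded below there.

Add $(p_0,0)$ to $\mathcal C$. It forms a non-degenerate simplex with $d$ members of an admissible set for $p_0$. As $p\to p_0$ inside this simplex, the new loss tends to $-\infty$, uniformly for $|\xi|\le1$. The loss thus decreases on a set of positive $\nu$-measure, and it increases nowhere. $\square$

## C Construction of the Events $\Omega_N$

The fitted topics depend on the data, and they can be tuned to make a few of the $g_m$ very negative. We control this effect by a union bound weighted by code lengths, in the manner of [12].

Let $\mathcal G$ be the part in $\mathcal A_0$ of a cubic lattice in $\mathcal A$ with spacing $N^{-1/2}$. We place two kinds of weight on $\mathcal G$.

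1. Choose a power of two $r\in[1,\sqrt N]$, an index $l_0$, and integers $j_l\in[0,r]$ for $l\ne l_0$. Form the vector with entries $j_l/r$ for $l\ne l_0$ and with sum one. For each such choice, add the weight $\prod_{l\ne l_0}(1+j_l)^{-1}$ to a nearest point of $\mathcal G$.
2. For each set $I$ of $d$ words, add the weight $\prod_{l\in I}(1+\sqrt N|x_l|)^{-1}$ to every $x\in\mathcal G$.

The first kind has total weight $O(\log^LN)$. By (A1), $x\mapsto(x_l)_{l\in I}$ is an affine isomorphism from $\mathcal A$ to $\mathbb R^d$, so the second kind has total weight $O(\log^dN)$. Let $\pi$ be the normalized sum of all weights, and put $\mathrm{len}(x)=-\log\pi(x)$. Normalization adds at most $O(\log\log N)$ to each length.

For rational $\sigma\in(2\kappa,1)$, an integer $T\ge1$ and $a\in\mathcal G^H$, define

$$X_m(a)=\big(-\sigma\log\omega_a(p_m)-\log^+f(p_m)-T\big)_+.$$

By Eq.(14),

$$\mathbb Ee^{X_m(a)}\le1+e^{-T}\int_{\mathcal T}\omega_a^{-\sigma}\le1+C_\sigma e^{-T}.$$

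Apply Markov's inequality to $\sum_a\prod_h\pi(a_h)\exp\{\sum_mX_m(a)\}$. With probability at least $1-1/\log N$,

$$\sum_mX_m(a)\le\sum_h\mathrm{len}(a_h)+C_\sigma e^{-T}M+\log\log N\qquad\text{for all }a\in\mathcal G^H.\tag{16}$$

We combine this with the multinomial central limit theorem, the uniform boundedness of $\mathbb E|\xi_m|^8$, and the law of large numbers. A diagonal argument over the countably many conditions gives events $\Omega_N$ with $\mathbb P(\Omega_N)\to1$ such that the following hold along every typical sequence.

- The empirical law of $(p_m,\xi_m)$ converges weakly to $\nu$, and $M^{-1}\sum_m|\xi_m|^4$ is bounded.
- For each integer $T$, the average of $(\log^+f(p_m)-T)_+$ converges to its expectation.
- For each $\sigma$ and $T$, Eq.(16) holds for all large $N$.

Once a typical sequence is fixed, the corpora are deterministic. Skorokhod's representation theorem then provides indices $m=m(N)$, each uniform on $\{1,\dots,M\}$, with $(p_m,\xi_m)\to(p,\xi)\sim\nu$ almost surely. We call this the *random document*.

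## D Proof of Lemma 3

### D.1 A General Construction

Let $\mathcal C=(b_h,y_h)_{h\le j}$ be a configuration with $j\le H$. Let $x_h=b_h^N+y_h/\sqrt N$ be probability vectors, where $b_h^N\in\mathcal A$ and $b_h^N\to b_h$. Suppose that every $p_m$ is within $C/\sqrt N$ of a convex combination of at most $K-z_m$ of the $x_h$. Here the $z_m$ are non-negative integers with a fixed sum $z$. We show that

$$F-F_0\le M\Lambda(\mathcal C)+(j\lambda'-\kappa z)\log N+r_N,\tag{17}$$

where $\lambda'=(L-1)/2$ if all $b_h$ have positive entries, and $\lambda'=(L-1)\max(\eta,\frac12)$ in general.

Set $\beta_{lh}=1+MNx_{lh}$ for $h\le j$. For $h>j$, set $\beta_{lh}=1+M$ and let $x_h$ be uniform. By Eq.(5),

$$\sum_hR_h\le j\lambda'\log N+O(\log M).$$

By Eq.(12), we have $\widetilde B_{lh}\ge x_{lh}(1-L/(MN))$ for $h\le j$, and $\widetilde B_{lh}\ge x_{lh}(1-1/M)$ for $h>j$.

Choose each $\gamma_m$ to minimize $g_m$ under the constraints of Lemma 1. We bound this minimum by trial values. Given a probability vector $u$ supported on $J\subset\{1,\dots,j\}$, take

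$$\gamma_{mh}=\gamma_*\quad(h\notin J),\qquad\gamma_{mh}=\alpha+\{N-(H-|J|)(\gamma_*-\alpha)\}u_h\quad(h\in J).$$

Then $\theta_m=u+O(1/N)$. If $\sum_hu_hx_h=p_m+O(N^{-1/2})$, the entries of this vector are bounded away from zero, and

$$N\,\mathrm{KL}(V_m\|\widetilde B\theta_m)\le N\,\mathrm{KL}\Big(V_m\,\Big\|\sum_h\theta_{mh}x_h\Big)+O(1/M).$$

First use the assumed convex combination, and bound KL by the chi-squared divergence. This gives

$$g_m\le C(1+|\xi_m|^2)-\kappa z_m\log N.\tag{18}$$

Next suppose that $(p_m,\xi_m)\to(p,\xi)$, that $J$ is admissible for $p$, and that $v\in\mathcal V$. Let $u$ be the barycentric coordinates of $p_m+v/\sqrt N$ with respect to $(b_h^N)_{h\in J}$. They are eventually positive, and

$$\sqrt N\Big(V_m-\sum_h\theta_{mh}x_h\Big)\to\xi-v-\sum_{h\in J}\theta_h^J(p)y_h.$$

Expanding KL to second order and optimizing over $v$ and $J$ gives $\limsup g_m\le\ell_{\mathcal C}(p,\xi)$.

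Apply this to the random document. By Eq.(18) and the fourth-moment bound, the reverse Fatou lemma gives, for each $T>0$,

$$\limsup M^{-1}\sum_m\max(g_m,-T)\le\mathbb E_\nu\max(\ell_{\mathcal C},-T).$$

Moreover,

$$\sum_mg_m\le\sum_m\max(g_m,-T)+\sum_{m:z_m>0}(g_m+T).$$

By Eq.(18) and $\max_m|\xi_m|^2=O(\sqrt M)$, the last sum is at most $-\kappa z\log N+O(\sqrt M)$. Letting $T\to\infty$ and using Eq.(4) proves Eq.(17).

### D.2 Proof of Eq.(8)

Let $\mathcal C$ have size $H$ and finite $\Lambda(\mathcal C)$. The convex hull of the $b_h$ then contains $\mathcal T$. Let $o$ be the centroid of $\mathcal T$, and put $b_h^N=b_h+A(o-b_h)/\sqrt N$. For a large constant $A$, the $x_h$ are probability vectors. By Carathéodory's theorem, Eq.(17) applies with $z=0$. Taking the infimum over $\mathcal C$ gives Eq.(8).

### D.3 Proof of Eq.(9)

The polytope $Q_N=\mathrm{conv}\{p_m\}\subset\mathcal T$ converges to $\mathcal T$, because $f>0$. Fix a facet of $\mathcal T$, with centroid $q$. The ray from $o$ through $q$ leaves $Q_N$ at a point tending to $q$. Choose a facet of $Q_N$ containing that point. Its hyperplane contains at least $d$ of the $p_m$. Any limit of these hyperplanes supports $\mathcal T$ at $q$, and hence is the hyperplane of the chosen facet of $\mathcal T$.

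The $K$ hyperplanes obtained in this way bound a simplex that contains every $p_m$, and whose vertices converge to the true topics. A document lying on $z_m$ facets needs only $K-z_m$ vertices. Thus Eq.(17) applies with $j=K$, $y_h=0$ and $z=Kd$. The limiting configuration has $\Lambda\le(L-1)/2$, which proves Eq.(9).

### D.4 Proof of Eq.(10)

Take a nearly optimal configuration of size $j$. Add the $K$ true topics and $K$ affinely independent interior points $o_1,\dots,o_K$ of $\mathcal T$, all with $y=0$.

The loss is now at most $C|\xi|^2$ almost everywhere, and it is upper semicontinuous in the original $j$ points. By the reverse Fatou lemma, small perturbations of these points increase $\Lambda$ by arbitrarily little. We may therefore assume that each original point $b$ has positive entries, and that its barycentric coordinates $\zeta$ with respect to $o_1,\dots,o_K$ satisfy $\zeta_1\ne0$. For $K=2$, Eq.(17) with $z=0$ now gives Eq.(10).

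Let $K\ge3$. For each original point $b$ and each $i=2,\dots,K$, put

$$q^i=tb+\frac{1-t}{K-2}\sum_{r\ne1,i}o_r,$$

where $t>0$ is so small that $q^i$ is interior to $\mathcal T$. Choose documents whose word distributions $p^i$ converge to $q^i$, using different documents for different pairs $(b,i)$.

Let $w^i$ be the barycentric coordinates of $p^i$, so that $w_1^i\to t\zeta_1$ and $w_i^i\to t\zeta_i$. Define $b^N$ to have barycentric coordinates proportional to

$$\big(1,\;w_2^2/w_1^2,\;\dots,\;w_K^K/w_1^K\big).$$

Then $b^N\to b$. Each $p^i$ is an affine combination of the $K-1$ points $b^N$ and $o_r$ with $r\ne1,i$. Its coefficients tend to $t$ and $(1-t)/(K-2)$, so they are eventually positive. Hence Eq.(17) applies to the $j+2K$ points with $z=jd$, which gives Eq.(10). $\square$

## E Proof of Lemma 4

Let $b_h$ be the orthogonal projection of $\widehat B_h$ on $\mathcal A$, and put $y_h=\sqrt N(\widehat B_h-b_h)\in\mathcal N$. The projection of any probability vector has norm below 3. Define

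$$W_m=N\,\mathrm{KL}(V_m\|\widehat B\theta_m),\qquad\tau=1+\frac{\log N}M=o(\log N).$$

Jensen's inequality gives $\widetilde B\le\widehat B$ entrywise. By Lemma 1 and Pinsker's inequality,

$$g_m\ge W_m+\kappa\sum_h\log\gamma_{mh}-\kappa K\log N-C,\qquad W_m\ge\frac N2|V_m-\widehat B\theta_m|^2.\tag{19}$$

### E.1 Very Negative Document Terms

Call $a_h\in\mathcal G$ a *valid rounding* of topic $h$ if $\theta_{mh}|a_h-b_h|\le C/\sqrt N$ for all $m$. Suppose that all $a_h$ are valid. Since projection is affine and does not increase distances,

$$\Big|p_m-\sum_h\theta_{mh}a_h\Big|\le\frac{CA_m}{\sqrt N},\qquad A_m=1+|\xi_m|+\sqrt{W_m}.$$

Order the entries of $\theta_m$ as $\theta_{(0)}\ge\theta_{(1)}\ge\cdots$. All of them are at least $c/N$. With $u_i=\theta_{(i)}$ and the corresponding indices, the left side of Eq.(13) is at most

$$CA_m/\sqrt N+C\theta_{(d)}\le CA_m\sqrt{\theta_{(d)}}.$$

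Therefore $t_i=\min(1,CA_m\sqrt{\theta_{(i)}})$ is feasible, and $\omega_a(p_m)^2\le(CA_m)^{2d}\prod_{i=1}^d\theta_{(i)}$.

Eq.(19) gives $g_m\ge W_m+\kappa\sum_{i=1}^d\log\theta_{(i)}-C$. The term $W_m$ absorbs any fixed multiple of $\log(1+\sqrt{W_m})$, so

$$g_m\ge2\kappa\log\omega_a(p_m)-C(1+|\xi_m|).$$

Since $2\kappa/\sigma<1$, it follows that

$$(-g_m-3T)_+\le\frac{2\kappa}\sigma X_m(a)+(\log^+f(p_m)-T)_++\big(C(1+|\xi_m|)-T\big)_+.$$

Summing over $m$ and using Eqs.(4) and (16), we obtain

$$F-F_0\ge\sum_m\max(g_m,-3T)+\sum_h\Big(R_h-\frac{2\kappa}\sigma\mathrm{len}(a_h)\Big)-\epsilon_\sigma(T)M-r_N,\tag{20}$$

where $\epsilon_\sigma(T)\to0$ as $T\to\infty$.

Every topic has a valid rounding with

$$\mathrm{len}(a_h)\le R_h+O(\log\log N).\tag{21}$$

To see this, use the first kind of weight. Take $l_0=l_h$, let $r$ be the largest power of two not exceeding $\sqrt{\min(1+n_h,N)}$, and put $j_l=\lfloor r\widehat B_{lh}\rfloor$. The resulting lattice point satisfies $|a_h-b_h|\le C/r$. Eq.(2) gives $\theta_{mh}\le Cr^2/N$, so the rounding is valid. Finally, $1+j_l\le C\sqrt{\beta_{lh}}$, and Eq.(5) yields Eq.(21).

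With these roundings, every topic term in Eq.(20) is at least $-o(\log N)$, because $R_h\ge0$. Comparison with Eq.(9) gives

$$M^{-1}\sum_m(g_m)_+\le C\tau.\tag{22}$$

### E.2 The Limit of a Single Document

Pass to a subsequence along which the shares converge, $\widehat B\to B^\infty$, and each $|y_h|/\sqrt\tau$ either is bounded or tends to infinity. Call $h$ *near* in the first case and *far* in the second. A near topic has $B_h^\infty\in\mathcal P$. If $\rho>0$, then $\tau$ is bounded, and we may assume that $y_h\to y_h^\infty$ for near $h$. For each index set $J$ containing a far topic, we may also assume that the matrix $Y_J=(y_h)_{h\in J}$ satisfies $Y_J/|Y_J|\to\overline Y_J\ne0$.

Call $p\in\mathcal T$ *regular* if both of the following hold.

- Every affine hull of columns of $B^\infty$ that contains $p$ contains $\mathcal A$.
- If $|J|=K$, the columns $B_J^\infty$ have affine hull $\mathcal A$, and $J$ contains a far topic, then $\overline Y_J\theta^J(p)\ne0$.

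The non-regular points lie in finitely many proper affine subspaces of $\mathcal A$, so they form a null set.

**Claim.** *Suppose that, along some subsequence of documents, $(p_m,\xi_m)\to(p,\xi)$ with $p$ regular, $\theta_m\to\theta$, and $g_m/\tau$ is bounded above. Then the support $J$ of $\theta$ consists of exactly $K$ near topics and is admissible for $p$. If $\rho>0$, then*

$$\liminf g_m\ge\kappa\sum_{h\in J}\log\theta_h+\frac12\Big\|\xi-\sum_{h\in J}\theta_hy_h^\infty\Big\|_p^2.\tag{23}$$

To prove the claim, note that Eq.(19) gives $W_m=O(\log N)$. Hence $B^\infty\theta=p$. By regularity, the affine hull of $B_J^\infty$ contains $\mathcal A$, so $|J|\ge K$. If $|J|>K$, Eq.(19) would give $g_m\ge\kappa\log N-O(1)$, contradicting $\tau=o(\log N)$. Thus $|J|=K$, and the affine hull equals $\mathcal A$.

Eq.(19) now gives $W_m=O(\tau)$, and $\log\gamma_{mh}=O(\tau)$ for $h\notin J$. In particular, $\theta_{mh}=N^{-1+o(1)}$ for $h\notin J$. Since $|y_h|=O(\sqrt N)$,

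$$\sqrt N(V_m-\widehat B\theta_m)=\xi_m-\sum_{h\in J}\theta_{mh}y_h+v_m+o(1),\qquad v_m\in\mathcal V.\tag{24}$$

The left side is $O(\sqrt\tau)$. Projection on $\mathcal N$ shows that $\sum_{h\in J}\theta_{mh}y_h=O(\sqrt\tau)$. If $J$ contained a far topic, division by $|Y_J|$ would give $\overline Y_J\theta^J(p)=0$, which regularity excludes.

If $\rho>0$, the left side of Eq.(24) is bounded. Expanding KL to second order bounds $\liminf W_m$ below by the quadratic term of Eq.(23). For the other terms of Eq.(3), use $\varphi(\gamma_{mh})=\kappa\log(N\theta_h)+o(1)$ on $J$ and $\varphi\ge\varphi_*$ off $J$. This proves the claim.

### E.3 Averaging over Documents

Let $\mathcal S$ be the set of topics with a positive limiting share, and let $k=|\mathcal S|$. Consider the random document. By Eq.(22), $\mathbb P(g_m>A\tau)\le C/A$ for each $A>0$.

For a far topic $h$, the claim shows that $\theta_{mh}\mathbf 1\{g_m\le A\tau\}\to0$ almost surely. Therefore $s_h\to0$, and all topics in $\mathcal S$ are near. The same argument, applied to the $(K+1)$-th largest entry of $\theta_m$, proves the last assertion of Lemma 4.

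For $h\notin\mathcal S$, we have $\theta_{mh}\to0$ in mean. After passing to a further subsequence, this holds almost surely, so every set $J$ produced by the claim is contained in $\mathcal S$. By Eq.(22) and Fatou's lemma, $\liminf(g_m)_+/\tau$ is almost surely finite. Such a set $J$ therefore exists, and $k\ge K$.

If $\rho>0$, put $\mathcal C=(B_h^\infty,y_h^\infty)_{h\in\mathcal S}$. Eq.(23) gives $\liminf g_m\ge\ell_{\mathcal C}(p,\xi)$ almost surely. By Fatou's lemma,

$$\liminf M^{-1}\sum_m\max(g_m,-3T)\ge\Lambda(\mathcal C),\tag{25}$$

and $\Lambda(\mathcal C)$ is finite by Eq.(22). If $\rho=0$, we use only $\sum_m\max(g_m,-3T)\ge-3TM=-o(\log N)$.

### E.4 The Cost of a Surviving Topic

For $h\notin\mathcal S$, keep the rounding of Eq.(21). For $h\in\mathcal S$, let $a_h$ be a lattice point nearest to $b_h$, which is a valid rounding. Let $I$ index the $d$ smallest entries of $\beta_h$, with $l_h\notin I$.

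By (A1), a point of $\mathcal P$ has at most $d$ zero entries. Hence $\beta_{lh}\asymp n_h\asymp MN$ for $l\notin I$. Since $h$ is near,

$$1+\sqrt N\,|(a_h)_l|\le\sqrt N\widehat B_{lh}+C\sqrt\tau\le C\sqrt{\tau\beta_{lh}}.$$

The second kind of weight therefore gives

$$\mathrm{len}(a_h)\le\frac12\sum_{l\in I}\log\beta_{lh}+O(\log\log N).$$

By Eq.(5),

$$\begin{aligned}R_h-\frac{2\kappa}\sigma\mathrm{len}(a_h)&\ge\frac{L-K}2\log n_h+\sum_{l\in I}\Big\{\Big(\frac12-\frac\kappa\sigma\Big)\log\beta_{lh}+\eta\log\frac{n_h}{\beta_{lh}}\Big\}-o(\log N)\\&\ge\Big\{\frac{L-K}2+d\min\Big(\frac12-\frac\kappa\sigma,\eta\Big)\Big\}\log N-o(\log N).\end{aligned}$$

Insert this bound and the result of Section E.3 into Eq.(20). Letting first $T\to\infty$ and then $\sigma\to1$ proves Eq.(11), together with its version for $\Lambda(\mathcal C)$. $\square$

## F Proofs of Theorem 1 and Theorem 2

Since $\mathbb P(\Omega_N)\to1$, failure of any assertion of Theorem 1 would produce a typical sequence contradicting Lemma 3 or Lemma 4. The same applies to the last assertion of Theorem 2.

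Similarly, to bound $\widehat H$ it suffices to bound the number $k$ of Lemma 4 for all typical sequences. Indeed, suppose that $\widehat H\ge k_0$ fails. We can then choose $N_i\to\infty$ and corpora in $\Omega_{N_i}$ having solutions with fewer than $k_0$ shares above $1/i$. Lemma 4 applied to this sequence yields $k<k_0$. Upper bounds are treated in the same way, with a fixed $\delta$.

For $\rho<\infty$, Eqs.(9)–(11) give

$$\rho\Lambda_k+\underline\lambda k\le\rho(L-1)/2+K\lambda,\tag{26}$$

$$\rho\Lambda_k+\underline\lambda k\le\rho\Lambda_j+\overline\lambda j+K(L-1)\qquad(K\le j\le H-2K).\tag{27}$$

**In the limit when $\rho$ is small**

We have

$$(K+1)\underline\lambda-K\lambda=\frac{L-K}2+d\{(K+1)\min(\alpha,\eta)-K\alpha\}.$$

This is positive if $\eta\ge\alpha$. It always exceeds $(L-K^2)/2$, so it is also positive if $L\ge K^2$.

By Lemma 2, $\Lambda_k\ge-Ck$. Eq.(26) therefore gives $(\underline\lambda-C\rho)k\le K\lambda+C\rho$. For $\rho$ below a constant $\rho_0$, this forces $k<K+1$, and hence $k=K$.

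**In the limit when $1\le\rho<\infty$**

If $H<3K$, the assertion follows from $K\le k\le H$. Otherwise take $j=\min(H-2K,K+\lfloor\rho\rfloor)$, so that $\min(H,\rho)/3\le j\le(K+1)\rho$. Eqs.(7) and (27) give

$$0\le\underline\lambda\,\frac k\rho\le\kappa\log\frac{D(k)}{D(j)}+C.\tag{28}$$

Since $D(k)/D(j)\le k/j$ for $k\le j$, we obtain $k\ge cj$. Using $\Lambda(\mathcal C)$ and Eq.(15) in place of $\Lambda_k$ gives the same lower bound for the number of distinct limiting topics. That number is always at least $K$, which covers the case $H<3K$.

For the upper bound, if $j=H-2K$ then $k\le H\le3K+\rho$. Otherwise $j\ge\rho$. If also $k\ge\rho$, then $D(k)/D(j)\le(k/\rho)^{2d}$, and Eq.(28) bounds $k/\rho$ by a constant. Together with $k\le H$, this proves the second assertion.

**In the limit when $\rho=\infty$**

Eq.(8) and Lemma 4 give $\Lambda(\mathcal C)\le\Lambda_H$. If $k<H$, Lemma 2 would give $\Lambda_H\le\Lambda_{k+1}<\Lambda(\mathcal C)$, a contradiction. Hence $k=H$. This proves Theorem 2 and Corollary 1. $\square$

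## G Proof of Theorem 3

Here $\underline\lambda=\overline\lambda=\lambda$. For $\rho>0$, define

$$G(\rho)=\min_{j\ge K}\Big(\Lambda_j+\frac{\lambda j}\rho\Big).$$

By Eq.(7), the minimum exists. For $\rho\ge1$, we have $D(j)/D(\rho)\le\max(1,j/\rho)^{2d}$. Together with the trial value $j=K+\lfloor\rho\rfloor$, this shows that

$$G(\rho)=-\kappa\log D(\rho)+O(1).\tag{29}$$

Let $k_-(\rho)$ and $k_+(\rho)$ be the smallest and largest integers $k\ge K$ satisfying

$$\Lambda_k+\frac{\lambda k}\rho\le G(\rho)+\frac{K(L-1)}\rho.\tag{30}$$

These functions are measurable, and the estimates just used give $k_+(\rho)\le C\rho$ for $\rho\ge1$. Put $C'=C+2K$. If $1\le\rho\le H/C'$, a minimizer in the definition of $G(\rho)$ is an allowed value of $j$ in Eq.(27). The number $k$ of Lemma 4 then satisfies Eq.(30), so $k_-(\rho)\le\widehat H\le k_+(\rho)$.

For any real $t$, using $k_\pm(\rho)$ as a trial value for $G(e^t\rho)$ gives

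$$\lambda(1-e^{-t})\frac{k_\pm(\rho)}\rho\le G(\rho)-G(e^t\rho)+\frac{K(L-1)}\rho.\tag{31}$$

Put $\rho=e^u$ and average over $u\in[0,U]$. The average of the last term tends to zero. By Eq.(29),

$$\frac1U\int_0^U\{G(e^u)-G(e^{u+t})\}\,\mathrm du=\frac1U\Big(\int_0^t-\int_U^{U+t}\Big)G(e^u)\,\mathrm du\longrightarrow\kappa d\,t.$$

For $t>0$, Eq.(31) thus bounds the limit superior of the average of $k_\pm(\rho)/\rho$ above by

$$\frac{\kappa d\,t}{\lambda(1-e^{-t})}.$$

For $t<0$, it bounds the limit inferior below by the same expression. Letting $t\to0$ from both sides shows that the average converges to

$$\frac{\kappa d}\lambda=\frac{(1-2\alpha)(K-1)}{L-K+2\alpha(K-1)}.\qquad\square$$
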